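\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rsb}{\mathcal{R}_{\rm sb}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\DR}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Colored-Gaussian Multiple Descriptions Beyond Two:\\ The Price of the Spectral Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two descriptions, the quadratic rate-distortion region of a stationary Gaussian source is an integral over frequency of the regions of white sources, so nothing is lost by coding each band separately. We show that this spectral form fails for three descriptions, for every spectrum that is not flat on its support, and we determine its cost. Let $\Pi(S,L)$ be the largest factor by which band-by-band coding must increase the rates for the spectrum $S$, over all $L$-description problems with arbitrary receivers and distortion targets. For every integrable $S$ and every $L$, we show that $\Pi(S,L)$ is within universal constant factors of an explicit count of the scales in reverse water-filling. Its supremum over spectra is $(1+o(1))\ln L$. In contrast, for spectra that are bounded above and away from zero, the source can always be replaced by a white source of the same entropy power, at a rate penalty at most linear in the largest distortion. None of these results requires knowing the white-source region. In our counterexamples the distortion targets depend on which descriptions arrive, and not only on how many.
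\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} multiple-description (MD) coding, a source is encoded into $L$ packets, and each receiver must reconstruct it from its own subset of the packets \cite{egc}. For $L=2$, a white Gaussian source and mean-squared error, the rate-distortion region was found by Ozarow \cite{ozarow}.

Chen, Tian and Diggavi \cite{ctd} showed that the two-description region of a colored Gaussian source is obtained by solving Ozarow's problem at each frequency and integrating. We call this representation the \emph{spectral form}, and the corresponding architecture \emph{subband coding}. {\O}stergaard, Kochman and Zamir \cite{okz} solved the resulting optimization in the symmetric case. They also showed that prediction and noise shaping achieve the same performance in the time domain. At high resolution both forms reduce to one rule: replace the source by a white source with the same entropy power \cite{zamir00,dsv,okz}.

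For $L\ge3$ even the white problem is open. Inner and outer bounds are known \cite{vkg}, and the sum rate of vector sources is known for individual and central receivers \cite{wv} and for tree-structured receivers \cite{xcw}. For white sources, constant-gap approximations have been derived from lossless multilevel diversity coding \cite{tmd,mtd}. One can still ask whether the colored problem \emph{reduces} to the white one. If we were given the best white-source codes, how much would we lose by applying them band by band?

The first part of this paper answers that question. We allow arbitrary sets of receivers and arbitrary distortion targets, and define the price $\Pi(S,L)$ as the worst-case rate factor lost by subband coding.
\begin{itemize}
\item The spectral form fails at $L=3$ for every spectrum that is not flat on its support (Theorem~\ref{thm:three}).
\item For every integrable spectrum and every $L$,
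\[
N(S,L)/192\le \Pi(S,L)\le 90\,N(S,L)
\]
(Theorem~\ref{thm:main}). Here $N(S,L)$ counts the scales of Shannon's reverse water-filling solution within a range of rates of ratio $L$. A new scale begins when the rate and the active bandwidth have both doubled and the water level has halved.
\item The supremum of $\Pi(S,L)$ over spectra is $(1+o(1))\ln L$ (Theorem~\ref{thm:log}).
\end{itemize}

The gain over subband coding comes from adding, over a finite field, refinement layers that occupy different frequencies. It is known that mixing layers helps in lossless asymmetric diversity coding \cite{yeung,mtd}, and our three-description code is a parity code of that kind. The growth with $L$ needs more: every description must be nearly fully useful at many resolutions at once. We obtain this by combining Reed--Solomon codes with the matching-vector codes of Efremenko \cite{efremenko}, using a set system from \cite{fw,alon}. Recovering nearly one symbol per query is also the goal of amortized local decoding, where it was achieved for Hadamard codes \cite{bz}. Those codes are too long to give the sharp constant in Theorem~\ref{thm:log}.

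The second part shows that the entropy-power rule does extend. For spectra bounded above and away from zero, it holds for every $L$ and every set of receivers, up to a rate penalty that vanishes with the distortions (Theorem~\ref{thm:hr}). The loss in Theorem~\ref{thm:three} does not vanish in that limit. Hence the two reductions, which agree at high resolution for two descriptions, differ for three.

Section~\ref{sec:prelim} contains definitions, and Section~\ref{sec:three} treats three descriptions. Section~\ref{sec:net} constructs the networks used for the lower bounds, and Section~\ref{sec:price} determines the price. Section~\ref{sec:hr} treats high resolution, and Section~\ref{sec:concl} concludes. The two longest proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stationary Gaussian Sources and Reverse Water-Filling}

Logarithms are natural, and $\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. The source is a zero-mean stationary Gaussian process with spectral density $S$, where $0<\av S<\infty$. Its entropy power is $P_e=\exp\av{\log S}$. For a water level $\theta>0$, the rate allocation and the active bandwidth are
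\[
r_\theta(\omega)=\tfrac12\log^+\big(S(\omega)/\theta\big),\qquad W(\theta)=\av{\one\{S>\theta\}}.
\]
Each rate $h>0$ has a unique level $\theta(h)$ with $\av{r_{\theta(h)}}=h$, and $W(\theta(h))>0$. Shannon's distortion-rate function is $\DR(h)=\av{\min(S,\theta(h))}$, with $\DR(0)=\av S$. We have
\begin{equation}\label{eq:wf}
h=\frac12\int_{\theta(h)}^\infty W(t)\,\frac{dt}{t},\qquad \DR'(h)=-2\theta(h).
\end{equation}
White Gaussian sources are successively refinable \cite{ec}, and $r_\theta$ increases at every frequency as $\theta$ falls. Hence the colored source is successively refinable too: for any $h_1<\dots<h_m$, one bit stream attains $\DR(h_\ell)$ from its prefix of rate $h_\ell$, for every $\ell$.

\subsection{MD Coding with $L$ Descriptions}

A \emph{network} is a family $\cA$ of nonempty subsets of $\{1,\dots,L\}$, called receivers. A code maps a block of $n$ source samples to $L$ indices, and receiver $A$ reconstructs the block from the indices in $A$. Let $R=(R_i)_{i\le L}$ and $D=(D_A)_{A\in\cA}$. The pair $(R,D)$ is achievable if, for every $\epsilon>0$, some code has rates at most $R_i+\epsilon$ and mean-squared errors at most $D_A+\epsilon$, per sample.

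The achievable pairs form a closed convex set $\cR(S)$. For a constant $\eta$, $\cR(\eta)$ is the region of the white source of variance $\eta$. For any vector $x$ we write $x(A)=\sum_{i\in A}x_i$. The cut-set bound is
\begin{equation}\label{eq:cut}
D_A\ge \DR(R(A)),
\end{equation}
which for a white source reads $D_A\ge\eta e^{-2R(A)}$.

\subsection{The Spectral Form and Its Price}

\begin{definition}
The subband region $\Rsb(S)$ is the closure of the set of pairs $(\av{x},\av{y})$, where $x$ and $y$ are integrable vector functions such that $(x(\omega),y(\omega))\in\cR(S(\omega))$ for every $\omega$.
\end{definition}

Thus each band may use any white-source code, and rates and distortions may be allocated freely among the bands. The result of \cite{ctd} is that $\Rsb(S)=\cR(S)$ for $L=2$.

\begin{definition}
The price of the spectral form is
\[
\Pi(S,L)=\sup_{\cA}\ \sup_{(R,D)\in\cR(S)}\ \inf\{c\ge0:(cR,D)\in\Rsb(S)\}.
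\]
\end{definition}

The price is nondecreasing in $L$, because descriptions may be left unused. The network $\{\{1\}\}$ shows that $\Pi(S,L)\ge1$.

\subsection{Operations on White-Source Codes}

Codes for different sets of receivers can be sent side by side, in which case their rates add. We use three further operations.

\begin{lemma}\label{lem:ops}
Let $r\ge0$, and let $\rho\ge0$ satisfy $\rho(A)\ge r$ for all $A\in\cA$.
\begin{enumerate}
\item[(a)] A string of rate $r$ can be delivered to all receivers by adding rate $\rho_i$ to description $i$.
\item[(b)] If $(R,D)\in\cR(\eta e^{-2r})$, then $(R+\rho,D)\in\cR(\eta)$.
\item[(c)] For any $R\ge0$, the distortions $D_A=\eta/(1+2R(A))$ satisfy $(R,D)\in\cR(\eta)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) follows by spreading a maximum-distance-separable codeword over the descriptions. Part (b) says that a common coarse layer may precede any white-source code, and is proved in Appendix~\ref{app:hr}. For (c), evaluate the inner bound of \cite{vkg} with independent additive Gaussian noises at signal-to-noise ratios $e^{2R_i}-1\ge2R_i$. These ratios add at each receiver.
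\end{IEEEproof}

\section{Failure of the Spectral Form for Three Descriptions}\label{sec:three}

We begin with a base layer, an enhancement layer and one parity packet. Let $\psi(t)=t+\frac12(e^{-2t}-1)$, which is positive for $t\neq0$.

\begin{theorem}[Three descriptions]\label{thm:three}
Let $\cA=\{\{1\},\{1,2\},\{1,3\},\{2,3\}\}$ and $h>0$. Require distortion $\DR(h)$ at receiver $\{1\}$ and $\DR(2h)$ at the other three. The least sum rate in $\cR(S)$ is $3h$. The least sum rate in $\Rsb(S)$ is strictly larger, unless $S$ is almost everywhere constant on $\{S>\theta(2h)\}$. If $S\ge\theta(h)$ almost everywhere, it is at least
\begin{equation}\label{eq:gap}
3h+\tfrac14\av{\psi\big(\tfrac1{10}|\log(S/P_e)|\big)}.
\end{equation}
\end{theorem}

If $S$ is not constant on its support, the strict loss therefore occurs for all large $h$. The excess in \eqref{eq:gap} does not depend on $h$.

\begin{IEEEproof}
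Let the first two descriptions be successive refinement layers of rate $h$ each, and let the third be their modulo-two sum. This meets all four targets. By \eqref{eq:cut}, each pair of rates sums to at least $2h$, so $3h$ is optimal.

Let $h_A\in\{h,2h\}$ be the rate that defines the target of $A$, and put $\theta_A=\theta(h_A)$. At frequency $\omega$, the function $r\mapsto r+Se^{-2r}/(2\theta_A)$ on $r\ge0$ has the unique minimizer $r_{\theta_A}(\omega)$. Let $\Phi_A(\omega,r)\ge0$ be its excess over the minimum. By the white cut-set bound, a subband allocation $x(\omega)$ with totals $(R,D)$ satisfies
\[
R(A)-h_A+\frac{D_A-\DR(h_A)}{2\theta_A}\ge\av{\Phi_A(\cdot,x(A))}.
\]
Give the four receivers, in the order listed, the weights $\beta=(\frac12,\frac14,\frac14,\frac34)$. Then $\sum_A\beta_AR(A)=\sum_iR_i$ and $\sum_A\beta_Ah_A=3h$. Hence
\begin{equation}\label{eq:chi}
\sum_iR_i-3h+\sum_A\beta_A\frac{D_A-\DR(h_A)}{2\theta_A}\ge\av\chi,
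\qquad
\chi(\omega)=\min_{x\ge0}\sum_A\beta_A\Phi_A(\omega,x(A)).
\end{equation}
This inequality is affine in $(R,D)$, so it holds on the closure $\Rsb(S)$.

The minimum defining $\chi$ is attained, since its objective is continuous and coercive. It vanishes only if $x_1=r_{\theta(h)}$ and all three pair sums equal $r_{\theta(2h)}$. This forces $r_{\theta(2h)}=2r_{\theta(h)}$, which holds only where $S\le\theta(2h)$ or $S=\theta(h)^2/\theta(2h)$. The strict loss follows.

Now let $S\ge\theta(h)$. Then $\theta(h)=P_ee^{-2h}$ and $\theta(2h)=P_ee^{-4h}$. Moreover $\Phi_A=\psi(t_A)$, where $t_A=x(A)-r_{\theta_A}$. These deviations satisfy
\[
t_{12}+t_{13}-t_{23}-2t_1=2r_{\theta(h)}-r_{\theta(2h)}=\tfrac12\log(S/P_e),
\]
so some $|t_A|$ is at least $|\log(S/P_e)|/10$. Since $\psi(t)\ge\psi(|t|)$ and $\psi$ increases on $[0,\infty)$, \eqref{eq:chi} gives \eqref{eq:gap}.
\end{IEEEproof}

\section{Networks That Nearly Meet the Cut-Set Bound}\label{sec:net}

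We now build networks in which all descriptions have the same rate, and receivers of many different sizes all come close to \eqref{eq:cut}.

\subsection{Matching Families}

Call $u_1,\dots,u_m\in\ZZ_Q^d$ a \emph{matching family} if $u_\ell\cdot u_\ell=1$ for all $\ell$, and $u_j\cdot u_\ell$ is a non-unit of $\ZZ_Q$ for $j\ne\ell$. Let $U$ be the set of units of $\ZZ_Q$. The \emph{efficiency} of the family is $\gamma=|U|/Q$.

The standard basis of $\ZZ_2^m$ is a matching family with $\gamma=1/2$. The following family, based on \cite{fw,alon}, is shorter and can have efficiency close to one.

\begin{lemma}\label{lem:mv}
Fix primes $p<q$ and let $Q=pq$. For every $m$ there is a matching family of size $m$ with $d=O(m^{1/p})$ and $\gamma=(1-1/p)(1-1/q)$.
\end{lemma}

\begin{IEEEproof}
Take the least $v$ with $\binom v{pq-1}\ge m$, and distinct sets $T_1,\dots,T_m\subseteq\{1,\dots,v\}$ of size $pq-1$. Define $u_\ell$ by the Chinese remainder theorem. Modulo $p$, it is the indicator vector of the $(p-1)$-subsets contained in $T_\ell$. Modulo $q$, it is that of the $(q-1)$-subsets. Pad both with zeros to length $d=v^{q-1}$. Then $d=O(m^{(q-1)/(pq-1)})=O(m^{1/p})$.

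If $|T_j\cap T_\ell|=i$, then $u_j\cdot u_\ell\equiv\binom i{p-1}\pmod p$. By Lucas' theorem this is $1$ if $i\equiv-1\pmod p$, and $0$ otherwise. The same holds for $q$. Both residues equal $1$ exactly when $i=pq-1$, that is, when $j=\ell$.
\end{IEEEproof}

\subsection{Coding Scheme}

\begin{proposition}\label{prop:net}
Fix a matching family of size $m$, integers $1\le K_1<\dots<K_m$, and $\lambda>0$. There is a network $\cA_1\cup\dots\cup\cA_m$ on $K_mQ^d$ descriptions with the following properties.
\begin{enumerate}
\item Each receiver in $\cA_\ell$ has $QK_\ell$ descriptions, and all descriptions belong to equally many receivers in $\cA_\ell$.
\item For every spectrum, rate $\lambda/(\gamma Q)$ per description suffices to give distortion $\DR(K_\ell\lambda)$ to every receiver in $\cA_\ell$, simultaneously for all $\ell$.
\end{enumerate}
\end{proposition}

Thus every receiver uses a fraction $\gamma$ of the total rate that it receives.

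\begin{IEEEproof}
Take a prime field $F$ with $|F|\ge K_m$ and $|F|\equiv1\pmod Q$. Let $\zeta\in F$ have multiplicative order $Q$, and choose $Y\subseteq F$ with $|Y|=K_m$. Index the descriptions by $Y\times\ZZ_Q^d$. The receivers in $\cA_\ell$ are all sets
\[
Y'\times\{z+cu_\ell:c\in\ZZ_Q\},\qquad Y'\subseteq Y,\ |Y'|=K_\ell,\ z\in\ZZ_Q^d.
\]
Each line has $Q$ points because $u_\ell\cdot u_\ell=1$, and the lines in direction $u_\ell$ partition $\ZZ_Q^d$. This gives the first property.

Use a successive refinement code with cumulative rates $K_\ell\lambda$. Divide its output into rounds of symbols $b_{t,k}\in F$, with $t\in U$ and $0\le k<K_m$. The first $\ell$ layers occupy the symbols with $k<K_\ell$. In each round, description $(y,z)$ carries the single symbol
\[
M(y,z)=\sum_{j=1}^m\sum_{t\in U}P_{j,t}(y)\,\zeta^{\,t\,u_j\cdot z},
\qquad P_{j,t}(y)=\sum_{k<K_j}b_{t,k}\,y^k.
\]
Its rate is therefore $\lambda/|U|=\lambda/(\gamma Q)$.

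For $t,t'\in U$, the equation $t'\,u_j\cdot u_\ell=t$ holds only if $j=\ell$ and $t'=t$, since the left side is a non-unit when $j\ne\ell$. Orthogonality of characters gives
\[
\sum_{c\in\ZZ_Q}\zeta^{-ct}M(y,z+cu_\ell)=Q\,\zeta^{\,t\,u_\ell\cdot z}P_{\ell,t}(y),
\]
and $Q\neq0$ in $F$. A receiver in $\cA_\ell$ thus knows each $P_{\ell,t}$ at $K_\ell$ points. It recovers the first $\ell$ layers by interpolation.
\end{IEEEproof}

\subsection{A Converse for Subband Coding}

In subband coding, a single allocation of rate over frequency has to serve all the levels of this network. The next lemma turns that restriction into a bound. We set $\delta\log(eS/\delta)=0$ where $\delta=0$.

\begin{lemma}\label{lem:dual}
In the setting of Proposition~\ref{prop:net}, let $L\ge K_mQ^d$. Let numbers $a_\ell>0$ and measurable functions $0\le\delta_\ell\le S$ satisfy $\sum_\ell a_\ell\delta_\ell(\omega)\le1$ for all $\omega$. Then
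\begin{equation}\label{eq:dual}
\Pi(S,L)\ge\gamma\sum_{\ell=1}^m a_\ell\,
\frac{\av{\delta_\ell\log(eS/\delta_\ell)}-\DR(K_\ell\lambda)}{2K_\ell\lambda}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Consider a subband allocation whose sum rate is $c$ times that of Proposition~\ref{prop:net}. Write its mean rate per description at frequency $\omega$ as $\lambda f(\omega)/Q$, so that $\av f=c/\gamma$. By the first property, the mean of $x(A)$ over $A\in\cA_\ell$ is $K_\ell\lambda f$. Let $\bar D_\ell$ be the mean distortion over $\cA_\ell$. The white cut-set bound and Jensen's inequality, followed by $e^t\ge1+t$, give
\[
\bar D_\ell\ge\av{Se^{-2K_\ell\lambda f}}
\ge\av{\delta_\ell\log(eS/\delta_\ell)}-2K_\ell\lambda\av{\delta_\ell f}.
\]
Multiply by $a_\ell/(2K_\ell\lambda)$, sum over $\ell$, and use $\sum_\ell a_\ell\av{\delta_\ell f}\le c/\gamma$. The resulting inequality is affine in the rates and distortions, so it holds on $\Rsb(S)$. Substituting $\bar D_\ell=\DR(K_\ell\lambda)$ proves \eqref{eq:dual}.
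\end{IEEEproof}

The proof uses only the sum rate. Our lower bounds therefore hold even if the subband coder may move rate between descriptions.

\section{The Price of the Spectral Form}\label{sec:price}

\subsection{General Spectrum}

\begin{definition}[Scales]\label{def:scales}
For positive rates, write $h\prec h'$ if
\begin{equation}\label{eq:step}
h'\ge2h,\qquad \theta(h')\le\tfrac12\theta(h),\qquad W(\theta(h'))\ge2W(\theta(h)).
\end{equation}
The number of scales $N(S,L)$ is the largest length $J$ of a chain $h_1\prec\dots\prec h_J$ with $h_J\le Lh_1$.
\end{definition}

By the first condition, $1\le N(S,L)\le1+\log_2L$.

\begin{theorem}[Price for a given spectrum]\label{thm:main}
For every spectrum with $0<\av S<\infty$ and every $L\ge1$,
\[
\frac{N(S,L)}{192}\le\Pi(S,L)\le90\,N(S,L).
\]
\end{theorem}

\begin{IEEEproof}
The upper bound is proved in Appendix~\ref{app:upper}. For the lower bound, let $J=N(S,L)$. Since $\Pi\ge1$, we may assume $J\ge5$.

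Split a longest chain at its $\lceil J/2\rceil$th element, which we include in both parts. One part has at least $\lceil J/2\rceil$ elements and rate ratio at most $\sqrt L$. From that part select every fourth element, starting with the first, until $m=\lceil J/8\rceil$ have been selected. Denote them by $g_1<\dots<g_m$. Put $\theta_\ell=\theta(g_\ell)$, $\theta_0=\infty$ and $W(\infty)=0$.

Apply Lemma~\ref{lem:dual} with the standard basis of $\ZZ_2^m$, $\lambda=g_1$ and $K_\ell=\lceil g_\ell/g_1\rceil$. Then $g_\ell\le K_\ell\lambda\le2g_\ell$. Also $m+1\le(J-1)/2$ and $2^{J-1}\le L$, so $K_m2^m\le2^{m+1}\sqrt L\le L$. Choose
\[
\delta_\ell=\min(S,\theta_\ell)\,\one\{S\le\theta_{\ell-1}\},\qquad a_\ell=\frac{15}{31\,\theta_\ell}.
\]
At each frequency, at most one $\ell$ has $\theta_\ell<S\le\theta_{\ell-1}$. The terms $\delta_\ell/\theta_\ell$ with $S\le\theta_\ell$ sum to at most $16/15$, because $\theta_\ell\le\theta_{\ell-1}/16$. Hence $\sum_\ell a_\ell\delta_\ell\le1$.

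Considering separately $S>\theta_{\ell-1}$, $\theta_\ell<S\le\theta_{\ell-1}$ and $S\le\theta_\ell$, we find
\begin{equation}\label{eq:bracket}
\frac{\av{\delta_\ell\log(eS/\delta_\ell)}-\DR(g_\ell)}{\theta_\ell}
=\int_{\theta_\ell}^{\theta_{\ell-1}}\big(W(t)-W(\theta_{\ell-1})\big)\frac{dt}t-W(\theta_{\ell-1}).
\end{equation}
For $\ell=1$ this equals $2g_1$. For $\ell>1$, let $g^-$ be the element just before $g_\ell$ in the original chain, and put
\[
B=\int_{\theta_\ell}^{\theta(g^-)}W(t)\,\frac{dt}t=2(g_\ell-g^-)\ge g_\ell.
\]
On this range of integration $W(t)\ge8W(\theta_{\ell-1})$. In particular $B\ge8W(\theta_{\ell-1})\log2$. Therefore \eqref{eq:bracket} is at least
\[
\Big(\frac78-\frac1{8\log2}\Big)B\ge0.69\,g_\ell.
\]
Since $\DR(K_\ell\lambda)\le\DR(g_\ell)$, each summand in \eqref{eq:dual} is at least $\frac{15}{31}\cdot\frac{0.69}4>\frac1{12}$. With $\gamma=1/2$ we obtain $\Pi(S,L)\ge m/24\ge J/192$.
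\end{IEEEproof}

\subsection{Worst-Case Spectrum}

For the worst spectrum the leading constant can be found exactly.

\begin{theorem}[Worst-case price]\label{thm:log}
For every $S$, $L$ and $\epsilon>0$,
\begin{equation}\label{eq:logub}
\Pi(S,L)\le(1+\epsilon)\log(1+L/\epsilon).
\end{equation}
Moreover, $\sup_S\Pi(S,L)=(1+o(1))\log L$ as $L\to\infty$.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} We use layered erasure protection, as in \cite{pet}, inside each band. Let $(R,D)\in\cR(S)$, and let $g_1<g_2<\cdots$ be the distinct positive values of $R(A)$. At frequency $\omega$, layer $j$ has rate $r_{\theta(g_j)}-r_{\theta(g_{j-1})}$, where $g_0=0$ and $r_{\theta(0)}=0$. Description $i$ devotes $w_i(g_j)$ times this rate to the layer, where
\[
w_i(g)=\min\Big\{1,\Big(\frac{(1+\epsilon)R_i}g-\frac\epsilon L\Big)^+\Big\}.
\]
If $R(A)\ge g$, then $\sum_{i\in A}w_i(g)\ge1$: either one term equals $1$, or the sum is at least $(1+\epsilon)-\epsilon$. Apply Lemma~\ref{lem:ops}(b) to the layers in turn, from the finest to the coarsest. Receiver $A$ then attains $\DR(R(A))$, which is at most $D_A$ by \eqref{eq:cut}. Since $w_i$ is nonincreasing, the total rate of description $i$ is
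\[
\sum_j(g_j-g_{j-1})w_i(g_j)\le\int_0^\infty w_i(g)\,dg=(1+\epsilon)R_i\log(1+L/\epsilon).
\]
This proves \eqref{eq:logub}. The choice $\epsilon=1/\log L$ gives $\Pi\le\log L+\log\log L+O(1)$.

\emph{Lower bound.} Fix $\epsilon\in(0,1)$, and choose the primes in Lemma~\ref{lem:mv} so that $\gamma\ge1-\epsilon$. Let $K_0=0$, $K_1=1$, and $K_\ell=\lceil(1+\epsilon)K_{\ell-1}\rceil$ for $\ell\ge2$. Then $K_m\le(1+\epsilon)^m/\epsilon$, so
\begin{equation}\label{eq:size}
\log(K_mQ^d)\le m\epsilon+o(m).
\end{equation}
Partition the frequencies into symmetric bands $B_1,\dots,B_m$, such that the first $\ell$ together have normalized measure $\epsilon^{m-\ell}$. Define $\theta_0>\dots>\theta_m=1$ by
\[
\tfrac12\,\epsilon^{m-\ell}\log(\theta_{\ell-1}/\theta_\ell)=(K_\ell-K_{\ell-1})\lambda,
\]
and let $S=\theta_{\ell-1}$ on $B_\ell$. By \eqref{eq:wf}, $\theta(K_\ell\lambda)=\theta_\ell$, and so $\DR(K_\ell\lambda)\le\theta_\ell$.

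Take $\delta_\ell=\theta_\ell\one_{B_\ell}$ and $a_\ell=1/\theta_\ell$ in Lemma~\ref{lem:dual}. The measure of $B_\ell$ is at least $(1-\epsilon)\epsilon^{m-\ell}$, so
\[
\Pi(S,L)\ge\gamma\sum_{\ell=1}^m\Big[(1-\epsilon)\Big(1-\frac{K_{\ell-1}}{K_\ell}\Big)-\frac1{2\lambda}\Big]
\]
whenever $L\ge K_mQ^d$. Letting $\lambda\to\infty$ gives $\sup_S\Pi(S,L)\ge(1-\epsilon)^2m\epsilon/(1+\epsilon)$. By \eqref{eq:size}, we may take $m\epsilon=(1-o(1))\log L$. Finally let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Examples}

\emph{Bounded spectra.} Let $s_{\max}=\operatorname{ess\,sup}S<\infty$. The second element of any chain has water level below $s_{\max}/2$, and the bandwidth doubles at each later step. Hence $N(S,L)\le2-\log_2W(s_{\max}/2)$. For a fixed bounded spectrum the price is therefore bounded in $L$.

\emph{Long-range dependence.} Let $S(\omega)=|\omega|^{-\alpha}$ with $0<\alpha<1$. When the active band is $|\omega|<\nu$, we have $\theta=\nu^{-\alpha}$, $W=\nu/\pi$ and $h=\alpha\nu/(2\pi)$. Multiplying $\nu$ by $2^{1/\alpha}$ is a step in the sense of \eqref{eq:step}, so $N(S,L)\ge1+\lfloor\alpha\log_2L\rfloor$. For this single source the price is $\Theta(\log L)$.

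\emph{Gauss--Markov sources.} Let $S(\omega)=|1-ae^{j\omega}|^{-2}$ with $\frac12\le a<1$. For $8(1-a)\le\nu\le\pi$, the quantities $\theta$, $W$ and $h$ are within universal factors of $\nu^{-2}$, $\nu$ and $\nu$. So multiplying $\nu$ by a large enough constant is a step. Conversely, all levels of a chain but the last lie between $\min S$ and $\max S$, whose ratio is $(1+a)^2/(1-a)^2$. Hence, with universal constants,
\[
\Pi(S,L)=\Theta\Big(1+\min\Big\{\log L,\ \log\frac1{1-a}\Big\}\Big).
\]

\section{High-Resolution Limit}\label{sec:hr}

The time-domain scheme of \cite{okz} separates, at high resolution, the use of source memory from the design of the two descriptions. The next theorem shows that the corresponding statement about rates holds for every network.

\begin{theorem}[Entropy-power rule]\label{thm:hr}
Let $0<s_{\min}\le S\le s_{\max}<\infty$. Fix any $L$, any network and any $D$, and let $\rho\ge0$ satisfy
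\[
\rho(A)\ge\tfrac12\log(1+D_A/s_{\min})\qquad\text{for all }A\in\cA.
\]
Then
\[
(R,D)\in\cR(P_e)\ \Rightarrow\ (R+\rho,D)\in\cR(S),
\qquad
(R,D)\in\cR(S)\ \Rightarrow\ (R+\rho,D)\in\cR(P_e).
\]
In particular, $\rho_i=\max_AD_A/(2s_{\min})$ suffices.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:hr}.
\end{IEEEproof}

The idea is to move information between frequencies. The encoder subtracts a coarse codeword from the strong components, and adds a codeword with the same index to the weak components. The result has the law of the other source, so the given code applies to it. A receiver with small distortion can nearly identify the added codeword, and a short hash completes the identification. It then undoes both steps.

\section{Conclusions and Discussion}\label{sec:concl}

The spectral form of the two-description region does not extend to general networks with three or more descriptions. Its price is the number of water-filling scales, up to universal constants, and is asymptotically $\ln L$ for the worst spectrum. For spectra bounded above and away from zero, the entropy-power rule remains valid at high resolution for every network.

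The codes that beat subband coding use ordinary successive refinement quantizers. Their gain arises entirely from combining indices across bands. We have not shown that joint \emph{quantization} of different bands is ever needed.

We have also not settled the fully symmetric case. The networks of Section~\ref{sec:net} have equal rates and treat all descriptions alike, but they constrain only selected subsets of each size. Whether the spectral form is exact when $D_A$ depends only on $|A|$, for all subsets $A$, remains open here. We made no attempt to optimize the constants in Theorem~\ref{thm:main}.

\appendices

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

We first extract white-source codes from a code for the colored source. Let $s(u)$, $0<u<1$, be the nonincreasing rearrangement of $S$.

\begin{lemma}\label{lem:profile}
If $(R,D)\in\cR(S)$, there are functions $d_A:(0,1)\to[0,1]$ such that
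\[
\int_0^1s\,d_A\le D_A,\qquad \int_0^1\log\frac1{d_A}\le2R(A),
\]
and, for every $0<w\le1$, the rates $R/w$ and the distortions $\frac1w\int_0^wd_A$ form a point of $\cR(1)$.
\end{lemma}

\begin{IEEEproof}
Take codes approaching $(R,D)$. By concatenation, we may let their lengths $n$ tend to infinity. Let $\eta_1\ge\dots\ge\eta_n>0$ be the covariance eigenvalues, and let $Z_k$ be the Karhunen--Lo\`eve coefficients normalized to unit variance. Let $d_{A,k}\in[0,1]$ be the minimum mean-squared error of $Z_k$ at receiver $A$. Then
\[
\frac1n\sum_k\eta_kd_{A,k}\le D_A+o(1),\qquad
\frac1n\sum_k\log\frac1{d_{A,k}}\le2R(A)+o(1).
\]
The second inequality is the rate-distortion bound for the independent $Z_k$.

The same code can encode $\lceil wn\rceil$ white samples: use them as the first coefficients, and let the encoder draw the others at random. The rates per white sample are at most $R/w+o(1)$. The distortion is the mean of $d_{A,k}$ over $k\le\lceil wn\rceil$. Since $\cR(1)$ is closed and convex, the randomization does not lead outside it.

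By Szeg\H{o}'s theorem \cite{gs}, which holds for integrable spectra \cite{tz}, the empirical law of the eigenvalues converges weakly to the law of $S$. Thus $\eta_{\lceil un\rceil}\to s(u)$ almost everywhere. All these functions have integral $\av S$, so the convergence also holds in $L^1$. Pass to a subsequence on which each function $u\mapsto d_{A,\lceil un\rceil}$ has a weak-$*$ limit $d_A$ in $L^\infty$. The first and third claims follow by taking limits. The second follows because $d\mapsto\int\log(1/d)$ is convex and lower semicontinuous in $L^2$, hence weakly lower semicontinuous.
\end{IEEEproof}

\begin{lemma}[One scale]\label{lem:one}
Let $(R,D)\in\cR(S)$, and let $0<g\le g'$ with $g\not\prec g'$. The receivers with $g\le R(A)\le g'$ can attain their targets by a subband allocation $x(\omega)=f(\omega)R$ with $\av f\le15$.
\end{lemma}

\begin{IEEEproof}
Call $\av f$ the cost. By Lemma~\ref{lem:ops}(b), a common layer $r(\omega)$ can be given to all receivers with $R(A)\ge b$ at cost $\av r/b$. Put $\theta_0=\theta(g)$, $\theta_1=\theta(g')$ and $W_i=W(\theta_i)$. At least one condition in \eqref{eq:step} fails, so one of the following cases applies.

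\emph{Case 1: $g'\le2g$.} The common layer $r_{\theta_1}$ costs at most $2$. It gives distortion $\DR(g')$, which is at most $D_A$ by \eqref{eq:cut}.

\emph{Case 2: $\theta_1\ge\theta_0/2$.} By \eqref{eq:wf}, $g'\le g+\frac12W_1\log2$. Give the common layer $r_{\theta_1}$ to the receivers with $R(A)>W_1/8$. Its cost is
\[
g'/\max(g,W_1/8)\le1+4\log2<4.
\]

For the other receivers, send the common layer $r_{\theta_0}$, at cost $1$. This leaves the variance $\min(S,\theta_0)$, which is at least $\theta_0/2$ on the band $\{S>\theta_1\}$. On that band apply Lemma~\ref{lem:ops}(c) with rates $4R_i/W_1$, at cost $4$. With $t=8R(A)/W_1\le1$, the distortion is at most
\[
\DR(g)-\frac{\theta_0W_1}2\cdot\frac t{1+t}\le\DR(g)-2\theta_0R(A)\le\DR(R(A))\le D_A.
\]
The second inequality follows from $\DR'\ge-2\theta_0$ on $[g,\infty)$. The total cost is at most $9$.

\emph{Case 3: $W_1\le2W_0$.} Define $g''$ by $\theta(g'')=\theta_0/2$. Case 2 serves the receivers with $g\le R(A)\le g''$ at cost at most $9$. It remains to serve those with $g''<R(A)\le g'$.

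Send them the common layer $r_{\theta_0}+(\log2)\one\{S>\theta_1\}$, whose rate is $g+W_1\log2$. Since $g''\ge g+\frac12W_0\log2$, it costs at most $4$. It leaves variance at most $\theta_0/4$ on $\{S>\theta_1\}$. On that band apply a scaled copy of the white-source code from Lemma~\ref{lem:profile} with $w=W_0$. This costs $W_1/W_0\le2$, so the total cost is at most $15$.

To check the distortion, put
\[
T=\int_{W_1}^1s,\qquad \Delta=\int_0^{W_1}s\,d_A,\qquad E=\int_{W_1}^1(1-d_A).
\]
Since $s\ge\theta_0$ on $(0,W_0)$, the new distortion is at most
\begin{equation}\label{eq:new}
T+\frac{\theta_0W_1}{4W_0}\int_0^{W_0}d_A\le T+\frac\Delta2.
\end{equation}
On the other hand, $\log(1/d_A)\ge1-d_A$ and Lemma~\ref{lem:profile} give
\[
\int_0^{W_1}\log\frac1{d_A}\le2g'-E=\int_0^{W_1}\log\frac s{\theta_1}-E.
\]
By Jensen's inequality and $e^t\ge et$, it follows that $\Delta\ge\theta_1W_1e^{E/W_1}\ge e\,\theta_1E$. As $s\le\theta_1$ on $(W_1,1)$,
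\[
D_A\ge\Delta+T-\theta_1E\ge T+(1-1/e)\Delta.
\]
This is at least the right side of \eqref{eq:new}.
\end{IEEEproof}

We can now prove the upper bound. Let $(R,D)\in\cR(S)$. Receivers with $R(A)=0$ need no code. Divide the others into classes as follows. Let $g_1$ be the least positive value of $R(A)$. Given $g_j$, let $g_{j+1}$ be the least value of $R(A)$ with $g_j\prec R(A)$, stopping if there is none. Class $j$ consists of the receivers with $g_j\le R(A)<g_{j+1}$, with no upper limit for the last class. The largest value $g_j'$ in class $j$ satisfies $g_j\not\prec g_j'$. So Lemma~\ref{lem:one} serves the class with an allocation $f_j(\omega)R$, where $\av{f_j}\le15$.

Next we remove from this code the descriptions that it does not need. Those with $R_i>g_j'$ belong to no receiver of the class, and are dropped. Call a description \emph{light} if $R_i<g_j/(2L)$. The light rates sum to at most $g_j/2$. Hence, in each receiver of the class, the other rates sum to at least $g_j/2$. At each frequency, Lemma~\ref{lem:ops}(a) therefore delivers the contents of all light descriptions if we add $f_j(\omega)R_i$ to each remaining description.

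After this change, description $i$ spends at most $30R_i$ on class $j$. It spends nothing unless $g_j/(2L)\le R_i\le g_j'$. If it is used in classes $j$ and $k\ge j+2$, then
\[
g_k\le2LR_i\le2Lg_{j+1}\le Lg_{j+2}.
\]
Thus $g_{j+2}\prec\dots\prec g_k$ is a chain allowed in Definition~\ref{def:scales}. Each description is therefore used in at most $N(S,L)+2\le3N(S,L)$ classes. Sending the codes for all classes side by side gives $(90N(S,L)R,D)\in\Rsb(S)$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:hr} and Lemma~\ref{lem:ops}(b)}\label{app:hr}

The proof uses a given code as a black box and supplements it by binning, in the spirit of \cite{tcds}. The codeword is selected by rejection sampling, cf.\ \cite{hjmr}. The penalty has the form of the Wyner--Ziv rate-loss bound of \cite{zamir96}.

\begin{lemma}\label{lem:transfer}
For a sequence of lengths $n\to\infty$, let $X$ and $X'$ have independent zero-mean Gaussian components. Suppose that their variances $\eta_k$ and $\eta_k'$ lie in a fixed compact subinterval of $(0,\infty)$, and that for some $r$ and some $\kappa\ge0$,
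\[
\limsup_n\frac1{2n}\sum_k\log\frac{\eta_k}{\eta_k'}\le r,
\qquad \frac1{\eta_k}-\frac1{\eta_k'}\le\kappa\quad\text{for all }k.
\]
Suppose also that codes of rates $R$ for $X'$ satisfy $\Pr(\|X'-\hat X_A'\|^2>nD_A)\to0$ for every $A\in\cA$. If $\rho\ge0$ and
\[
\rho(A)>r+\tfrac12\log(1+\kappa D_A)\qquad\text{for all }A\in\cA,
\]
then there are codes of rates $R+\rho$ for $X$ with mean-squared errors at most $D_A+o(1)$.
\end{lemma}

\begin{IEEEproof}
Let $e_k=\min(\eta_k,\eta_k')$. Take independent Gaussian vectors $E$, $V$ and $V'$, with independent components of variances $e_k$, $\eta_k-e_k$ and $\eta_k'-e_k$. Then $E+V$ has the law of $X$, and $E+V'$ has the law of $X'$. Put
\[
I=\tfrac12\sum_k\log(\eta_k/e_k),\qquad I'=\tfrac12\sum_k\log(\eta_k'/e_k),
\]
so that $I-I'\le nr+o(n)$. Fix a small $\xi>0$.

\emph{Encoding.} Let $G(x,v)$ be the density of $(E+V,V)$ with respect to the product of its marginals. Under the joint law, $\log G$ has mean $I$ and variance $O(n)$. Let $T=e^{I+n\xi}$ and $M=\lceil Te^{n\xi}\rceil$. Draw a shared codebook of $M$ independent copies $(V(j),V'(j))$ of $(V,V')$.

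The encoder scans the codebook and accepts index $j$ with probability $\min\{G(X,V(j))/T,1\}$. Let $j_*$ be the first accepted index, or $1$ if there is none. Put $a(x)=\mathbb E\min\{G(x,V),T\}\le1$. By Chebyshev's inequality, $\mathbb E\,a(X)\to1$. Given $X=x$, the probability of no acceptance is at most $\exp(-a(x)e^{n\xi})$. An accepted codeword has density $\min\{G,T\}/a(x)$ with respect to the law of $V$, and this is within $1-a(x)$ of the density $G$ in total variation. The selection does not depend on the primed codewords. Hence $(X,V(j_*),V'(j_*))$ is within $o(1)$ of $(E+V,V,V')$ in total variation.

The encoder applies the given code to
\[
X'=X-V(j_*)+V'(j_*).
\]
Each index is also assigned, independently for each $i$, a uniform random label with $\lfloor e^{n\rho_i}\rfloor$ possible values. Description $i$ carries the $i$th label of $j_*$.

\emph{Decoding.} Let $\mathcal K=\{k:\eta_k<\eta_k'\}$, $n'=|\mathcal K|$, $\beta_k=1-e_k/\eta_k'$ and $y=\kappa D_A$. Receiver $A$ computes $\hat X'=\hat X'_A$. It says that a vector $v$ \emph{passes} if
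\begin{equation}\label{eq:test}
\sum_{k\in\mathcal K}\frac{v_k^2}{\beta_k\eta_k'}\ge n'-n\xi,
\qquad
q(v):=\sum_{k\in\mathcal K}\frac{(v_k-\beta_k\hat X_k')^2}{\beta_ke_k}\le n'+n(y+\xi).
\end{equation}
It looks for a unique $j$ with the received labels such that $V'(j)$ passes. It then outputs $\hat X'-V'(j)+V(j)$. If $j=j_*$, its error equals $X'-\hat X'$.

To analyze the true codeword, we may work under the law of $(E+V,V,V')$. For $k\in\mathcal K$ we have $V_k'=\beta_kX_k'+Z_k$, where $Z_k$ has variance $\beta_ke_k$ and is independent of $X'$. Also $\beta_k/e_k=1/\eta_k-1/\eta_k'\le\kappa$. On the event $\|X'-\hat X'\|^2\le nD_A$, the quantity $q(V')$ is thus the sum of three terms: a chi-square variable with $n'$ degrees of freedom, a term at most $ny$, and a centered cross term of conditional variance at most $4ny$. The first sum in \eqref{eq:test} is also chi-square with $n'$ degrees of freedom. So $V'(j_*)$ passes with probability tending to one.

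Every other $V'(j)$ is independent of $\hat X'$. Where the first condition in \eqref{eq:test} holds, its density on $\mathbb R^{\mathcal K}$ is at most
\[
e^{-(n'-n\xi)/2}\prod_{k\in\mathcal K}(2\pi\beta_k\eta_k')^{-1/2}.
\]
Bound the indicator of the second condition by $\exp\{(n'+ny+n\xi-q(v))/(2(1+y))\}$, and integrate over $v$. This gives
\begin{align*}
\log\Pr(V'(j)\text{ passes})
&\le-I'+\frac{n'}2\Big[\log(1+y)-\frac y{1+y}\Big]+\frac{ny}{2(1+y)}+n\xi\\
&\le-I'+\frac n2\log(1+y)+n\xi,
\end{align*}
because the bracket is nonnegative and $n'\le n$. The expected number of wrong indices that pass and have the correct labels is therefore at most
\[
\exp\big\{n\big[r+\tfrac12\log(1+y)+3\xi-\rho(A)\big]+o(n)\big\}.
\]
For small $\xi$ this tends to zero for every $A$.

Thus, with probability tending to one, every receiver has squared error at most $nD_A$. Fix a realization of all the auxiliary randomness for which this remains true. Finally, project each output onto the ball of squared radius $2n\max_k\eta_k$. This ball contains $X$ with probability tending to one, and then projection does not increase the error. The resulting errors per sample are uniformly integrable, so their means are at most $D_A+o(1)$.
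\end{IEEEproof}

In each application below, we start from a fixed block code and repeat it over independent blocks. By the law of large numbers, this supplies the codes required by Lemma~\ref{lem:transfer}, with an arbitrarily small increase in rates and distortions. Such increases, and the strictness of the condition on $\rho$, are harmless because the regions are closed.

For Lemma~\ref{lem:ops}(b), which is trivial if $\eta=0$, take $\eta_k=\eta$, $\eta_k'=\eta e^{-2r}$ and $\kappa=0$.

For Theorem~\ref{thm:hr}, the covariance eigenvalues lie in $[s_{\min},s_{\max}]$, and their mean logarithm tends to $\log P_e$ \cite{gs}. For the first implication, let $X$ be the Karhunen--Lo\`eve transform of a source block, and let $X'$ be white with variance $P_e$. Lemma~\ref{lem:transfer} applies with $r=0$ and $\kappa=1/s_{\min}$.

For the second implication, take a code for the colored source. By concatenation, make its block so long that the mean logarithm of the eigenvalues is within $2\epsilon$ of $\log P_e$. Let $X'$ consist of independent copies of the transformed block, and let $X$ be white with variance $P_e$. Lemma~\ref{lem:transfer} applies with $r=\epsilon$ and $\kappa=1/s_{\min}$. Letting $\epsilon\to0$ completes the proof. \hfill\IEEEQED

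\end{document}
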